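# Block Belief Propagation Learning Converges Linearly Without a Contraction Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Block belief propagation learning (BBPL) trains a Markov random field by refreshing one block of beliefs before each gradient step. Its known convergence guarantee assumes that every block update contracts the error of the whole belief vector, which can fail. We prove linear convergence without this assumption, for every graph, all strongly convex counting numbers, and every order of sweeping through the blocks. We also reduce the dependence on the condition number from quadratic to linear. The rate per sweep is independent of the network size for well-conditioned templated models on any graph, and for untied models with positive counting numbers on graphs of subexponential growth. Our step size depends on the starting point, and we show that this is unavoidable. A variant that freezes messages instead of beliefs converges from every start with one fixed step size.

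## 1 Introduction

Likelihood training of a Markov random field (MRF) is expensive because each gradient requires inference on the whole network. Lu, Liu, and Huang (2019) introduced BBPL to avoid this cost. BBPL runs convex belief propagation (BP) on one block, keeps the old beliefs elsewhere, and takes a gradient step with the resulting belief vector.

Their main theorem assumes that each block update shrinks the distance to the exact beliefs by a factor $1-c$. For a $\beta$-strongly convex, $\eta$-smooth objective, it allows steps of order $c\beta/\eta^2$ and gives accuracy $\varepsilon$ after $O(c^{-1}(\eta/\beta)^2\log(1/\varepsilon))$ iterations. They leave two problems open: justifying the assumption, and stopping inference after a fixed number of updates.

The assumption is false in general. Take two isolated vertices as the blocks, with uniform data on the first only, and start from zero parameters and uniform beliefs. Updating the first block never changes anything, whatever the error on the second. Global strong convexity also fails, because the gradient of the objective is bounded. A complete analysis must therefore control how far the parameters travel.

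In this paper, we give such an analysis for the unmodified algorithm.

### 1.1 Related Work

Regarding learning, inner-dual methods interleave message and parameter updates (Meshi et al. 2010; Hazan, Schwing, and Urtasun 2016). Their gradients use freshly computed beliefs. Hu and Obozinski (2018) prove global linear convergence for a different method, which applies epochs of stochastic clique updates to an augmented Lagrangian of a regularized objective. These results do not cover BBPL. Kulesza and Pereira (2007) show that approximate inference can make perceptron learning diverge.

Regarding optimization, the closest results concern multi-block methods of multipliers. Hong and Luo (2017) prove linear convergence for separable objectives, and Hong et al. (2014) prove convergence for coupled ones. We use their potential function, the sum of a primal and a dual gap. Their analyses rest on Lipschitz gradients and on error bounds that are uniform in the multiplier, and their constants grow with the number of blocks. Entropies do not have Lipschitz gradients, and Proposition 1 shows that this changes what is true.

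Regarding inference, optimizing a free energy with some beliefs clamped goes back to Teh and Welling (2001). Our analysis of a sweep follows the subspace correction approach (Tai and Xu 2002). The exponential weights that we use to localize it are due to Combes and Thomas (1973) and Agmon (1982). Related decay estimates underlie overlapping decomposition methods for uniformly well-conditioned problems (Shin, Zavala, and Anitescu 2018; Emirov, Song, and Sun 2021). In our setting, good conditioning along the trajectory has to be proved.

### 1.2 Contributions

Theorem 1 proves linear convergence of BBPL with explicit constants, assuming neither contraction nor global strong convexity of the objective. Its step size does not involve $\beta$, which saves a factor $\eta/\beta$ even when the contraction assumption holds. Theorem 2 and Corollary 1 give rates independent of the network size and the number of blocks.

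Proposition 1 shows that two restrictions in Theorem 1 are necessary: the step must shrink exponentially with the initial potentials, and sweeps cannot be replaced by independent random block choices. Theorem 3 gives a variant whose step size is independent of the start and which needs only one closed-form update per selected vertex.

## 2 Background

### 2.1 Convex Belief Propagation

Let $G=(V,E)$ be a finite graph in which vertex $u$ has $q_u$ states, with $2\le q_u\le q$. A *region* $r$ is a vertex or an edge. Potentials and beliefs are vectors with one table per region. We write $\operatorname{osc}(\phi)=\max_r(\max\phi_r-\min\phi_r)$. Unmarked norms are Euclidean.

The local polytope $\mathbb L$ consists of the families of distributions $\tau_r$ such that $\tau_{uv}$ has marginals $\tau_u$ and $\tau_v$. Let $\mathcal T$ be its tangent space and $\Pi$ the orthogonal projection onto $\mathcal T$. Given counting numbers $\rho_r$, define
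$$h(\tau)=\sum_r\rho_r\langle\tau_r,\log\tau_r\rangle,\qquad B(\phi)=\max_{\tau\in\mathbb L}\{\langle\phi,\tau\rangle-h(\tau)\}.$$
Following Lu, Liu, and Huang, we take $h$ to be strongly convex on $\mathbb L$, with modulus $m>0$. Vertex counting numbers may be negative.

Put $\hat\rho_u=\rho_u+\sum_{e\ni u}\rho_e$. Varying an edge belief with fixed marginals shows that $\rho_e>0$. Varying one factor of a product distribution shows that $\hat\rho_u>0$. The BP equations, with messages defined up to additive constants, are
$$
\begin{aligned}
\lambda_{uv}(x_v)&=\rho_{uv}\log\sum_{x_u}\tau_u(x_u)\,e^{(\phi_{uv}(x_u,x_v)-\lambda_{vu}(x_u))/\rho_{uv}},\\
\tau_u&\propto e^{(\phi_u+\sum_v\lambda_{vu})/\hat\rho_u},\qquad
\tau_{uv}\propto\tau_u\tau_v\,e^{(\phi_{uv}-\lambda_{uv}-\lambda_{vu})/\rho_{uv}}.
\end{aligned}\tag{1}
$$
These are Equations 3–5 of their paper, with $\hat\rho_u$ as the vertex coefficient.

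For $R\ge0$, we use the local quantities
$$a=\max_{u,e}\Big\{\frac{1+\deg u}{\hat\rho_u},\frac1{\rho_e}\Big\},\qquad \bar\rho=\max_r|\rho_r|,\qquad \ell(R)=\bar\rho q^2e^{5aR},$$
$$\mathbb L_R=\{\tau\in\mathbb L:\ \tau_u\ge e^{-aR}/q,\ \ \tau_e\ge e^{-5aR}/q^2\text{ entrywise}\}.$$
On $\mathbb L_R$, each entry of $\nabla h$ is an $\ell(R)$-Lipschitz function of the corresponding entry of $\tau$. In particular, $\ell(R)\ge m$. If all counting numbers are positive, we may take $m=\min_r\rho_r$, and then $a\le1/m$ regardless of the degrees.

### 2.2 The Learning Objective

The potentials are $\phi=M^\top\theta$ for a feature matrix $M$ with $M\Pi\ne0$. The untied case $M=I$ is the setting of the original theorem. General $M$ covers templated models, and it covers conditional models when $G$ is the disjoint union of the training graphs.

Given empirical marginals $\bar w\in\mathbb L$, we minimize
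$$L(\theta)=B(M^\top\theta)-\langle M^\top\theta,\bar w\rangle,\qquad \nabla L(\theta)=M(\tau^*(\theta)-\bar w),$$
where $\tau^*(\theta)$ attains $B(M^\top\theta)$. We suppose that the minimum $L^*$ is attained. This holds whenever $\bar w>0$, because $L$ is then coercive along $M\mathcal T$ and is always constant along its orthogonal complement.

Let $\sigma$ and $\sigma_{\min}$ be the largest and smallest nonzero singular values of $M\Pi$. Then $L$ is $\eta$-smooth with $\eta=\sigma^2/m$.

## 3 Block Belief Propagation Learning

### 3.1 Algorithm Description

BBPL starts from any $\theta_0$ and any positive $\tau_0\in\mathbb L$. Iteration $t$ has three parts.

1. Select $U_t\subseteq V$. Let $F_t$ consist of $U_t$ and all edges that meet it.
2. With $\phi=M^\top\theta_t$, solve (1) for the messages and beliefs in $F_t$, holding all other beliefs fixed. Call the result $\tau_{t+1}$.
3. Set $g_t=M(\tau_{t+1}-\bar w)$ and $\theta_{t+1}=\theta_t-\alpha_tg_t$, where $\alpha_t\ge0$.

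The original algorithm runs its inner loop to convergence, so we identify that loop with its fixed point. Lemma 1 shows that a fixed point exists and that $\tau_{t+1}$ is unique.

We divide time into *sweeps*. A sweep is a finite run of iterations that selects every vertex at least once and at most $\nu$ times. The blocks and their order may change between sweeps. Let $(\theta^k,\tau^k)$ be the state at the start of sweep $k$, and let $s_k$ be the sum of its step sizes.

Cyclic or reshuffled passes through a partition into $D$ blocks have $\nu=1$, and $s_k=D\alpha$ for a constant step $\alpha$. Since zero steps are allowed, the model also covers replacing a block solve by a fixed number of passes of single-vertex solves.

### 3.2 Convergence Analysis

The parameters stay in $\Theta=\theta_0+M\mathcal T$, where $L$ has a unique minimizer $\theta^*$. Define the inference gap and the Lyapunov function by
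$$\Delta(\theta,\tau)=B(M^\top\theta)+h(\tau)-\langle M^\top\theta,\tau\rangle,\qquad P_k=L(\theta^k)-L^*+\Delta(\theta^k,\tau^k).$$
The set $\mathcal K=\{\theta\in\Theta:L(\theta)-L^*\le P_0\}$ is compact, so the number $R$ below always exists.

**Theorem 1.** *Choose $R$ such that $\tau_0\in\mathbb L_R$ and $\operatorname{osc}(M^\top\theta)\le R$ on $\mathcal K$. Put*
$$\ell=\ell(R),\qquad c=\frac{m^2}{128\nu^2\ell^2}.$$
*Let $\beta\le\eta$ be a strong convexity constant of $L$ on $\mathcal K$. The value $\beta=\sigma_{\min}^2/\ell$ is always valid. If $s_k\le c/(512\nu^2\eta)$ for all $k$, then*
$$P_{k+1}\le(1-\beta s_k/2)\,P_k.$$
*Moreover, $\|\theta_t-\theta^*\|^2\le2P_k/\beta$ throughout sweep $k$.*

*Proof sketch.* We split $\mathcal T$ into orthogonal local subspaces, so that block BP becomes block coordinate ascent. A sweep then contracts the inference error, up to the movement of the parameters. Measuring that movement by the gradient norm removes $\beta$ from the step size. Appendix A contains the full proof. ∎

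With the largest allowed step, BBPL needs $O(\nu^2c^{-1}(\eta/\beta)\log(1/\varepsilon))$ sweeps to reduce $P_k$ by a factor $\varepsilon$. If the original contraction assumption does hold with some constant $c$, the same proof gives $O(c^{-1}(\eta/\beta)\log(1/\varepsilon))$ iterations with that constant (Remark 1).

For untied models, $P_0$ is typically proportional to the size of the network. Theorem 1 alone does not exclude that this energy concentrates on a few regions, which would make $R$ large. The next theorem excludes it on graphs such as grids.

Measure distances between regions in the vertex–edge incidence graph. We say that $G$ has *growth bound* $W$ if
$$\sum_r(1+\epsilon)^{-\operatorname{dist}(o,r)}\le W(\epsilon)<\infty\quad\text{for all regions }o\text{ and all }\epsilon>0.$$
Any family of graphs with uniformly subexponential growth shares one such $W$. Grids of a fixed dimension are an example.

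**Theorem 2.** *Let $M=I$, let $\rho_r\ge m$ for all $r$, and let $G$ have growth bound $W$. Suppose that $\|\theta_0\|_\infty\le R_0$ and that all entries of $\bar w$ and $\tau_0$ are at least $p>0$. There are constants $\bar s,\gamma,C>0$, depending only on $q,m,\bar\rho,p,R_0,\nu,W$, such that if $s_k=s\le\bar s$ for all $k$, then throughout sweep $k$,*
$$\|\theta_t-\theta^*\|_\infty+\|\tau_t-\bar w\|_\infty\le C(1-\gamma s)^k.$$

Thus $O(\log(1/\varepsilon))$ sweeps make every parameter $\varepsilon$-accurate, whatever the size of the network and the number or shape of the blocks.

*Proof sketch.* Exact gradient steps contract a norm whose weights decay exponentially around any chosen region. The permitted decay rate does not depend on the size of the parameters, so it yields a uniform bound on them. A second, flatter weight controls the inference error. Appendix B contains the full proof. ∎

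### 3.3 Templated and Conditional Models

For models with few parameters, no growth condition is needed.

**Corollary 1.** *Suppose that $\operatorname{osc}(M^\top v)\le\mu\|v\|$ for all $v$. Start from $\theta_0=0$ and uniform beliefs. Put $R_*=\mu\|\theta^*\|$ and $\kappa=\sigma^2/\sigma_{\min}^2$. Then Theorem 1 holds with*
$$R=R_*+1+\kappa R_*^2\,\ell(R_*+1)/m.$$
*With the largest allowed step, each sweep multiplies $P_k$ by at most $1-cm/(1024\nu^2\kappa\ell)$. This factor depends only on $q,a,m,\bar\rho,\nu,\kappa,R_*$.*

*Proof.* Uniform beliefs equal $\tau^*(0)$, so $P_0\le\eta\|\theta^*\|^2/2$. On the ball of radius $1/\mu$ about $\theta^*$ in $\Theta$, Equation (4) below shows that $L$ is strongly convex with constant $\beta_*=\sigma_{\min}^2/\ell(R_*+1)$. Outside this ball, convexity gives $L(\theta)-L^*\ge\beta_*\|\theta-\theta^*\|/(2\mu)$. Hence $\mu\|\theta-\theta^*\|\le1+R_*^2\eta/\beta_*$ on $\mathcal K$, which gives the stated $R$. The rate follows from $\beta=\sigma_{\min}^2/\ell$. ∎

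## 4 Limits of Clamped Beliefs

### 4.1 A Divergent Example

**Proposition 1.** *There is a model with two binary variables, one parameter, unit counting numbers and $\bar w>0$ on which BBPL behaves as follows. Use single-vertex blocks, uniform initial beliefs and a constant step $\alpha>0$.*

*(a) If $\theta_0\ge3$ and $\alpha\ge128e^{-\theta_0}$, then $\theta_t\to\infty$ for every order of the blocks.*

*(b) If $\theta_0=0$ and the blocks are drawn independently and uniformly, then $\theta_t\to\infty$ with positive probability, for every $\alpha$.*

*Proof.* Use one edge $e$, states $\{0,1\}$, zero vertex potentials, and
$$\phi_e=\theta\begin{pmatrix}0&-1\\-1&1\end{pmatrix},\qquad \bar w_e=\begin{pmatrix}0.05&0.05\\0.05&0.85\end{pmatrix}.$$
Then $g_t\le\tau_{t+1,e}(1,1)-3/4$. After an update of vertex 1, stationarity (Lemma 1) gives
$$\frac{\tau_e(1,0)}{\tau_e(0,0)}\cdot\frac{\tau_1(1)}{\tau_1(0)}=e^{-\theta_t}.$$
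If $\tau_1(1)\ge1/2$, it follows that $\tau_e(1,0)\le e^{-\theta_t}$, and so $\tau_1(1)\le\tau_2(1)+e^{-\theta_t}$. Vertex 2 is symmetric. Thus $\xi_t=\max\{1/2,\tau_{t,1}(1),\tau_{t,2}(1)\}$ satisfies
$$\xi_{t+1}\le\xi_t+e^{-\theta_t},\qquad \theta_{t+1}\ge\theta_t+\alpha(3/4-\xi_{t+1}).$$
Suppose that at some time $N$,
$$\xi_N+e^{-\theta_N}(1+8/\alpha)\le5/8.\tag{2}$$
Since $\sum_{j\ge0}e^{-j\alpha/8}\le1+8/\alpha$, induction gives $\xi_{N+j}\le5/8$ and $\theta_{N+j}\ge\theta_N+j\alpha/8$ for all $j$.

In case (a), (2) holds with $N=0$. In case (b), the first $N$ draws all select vertex 1 with probability $2^{-N}$. The belief at vertex 2 then stays uniform, so $\theta_t\ge\alpha t/4$ for $t\le N$, and $\xi_N\le1/2+e^{-\theta_{N-1}}$. Hence (2) holds for large $N$. ∎

In case (a), $P_0=O(\theta_0)$ and $L$ grows linearly, so Theorem 1 applies with $R=O(\theta_0)$. The exponential dependence of its step size on $R$ is therefore necessary for general $M$.

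### 4.2 Freezing Messages

In the example, a clamped belief prevents its neighbor from moving. We can avoid this by freezing the messages outside the block instead. Suppose that $\rho_r\ge m$ for all $r$. Maintain reparameterized potentials $z$, initially $z_0=M^\top\theta_0$, with beliefs $b_r(z)\propto e^{z_r/\rho_r}$.

We use the standard *star update* at a vertex $u$ (Hazan and Shashua 2010). Let $b_{e\to u}$ be the marginal of $b_e$ on $u$, and compute
$$\pi\propto\Big(b_u^{\rho_u}\prod_{e\ni u}b_{e\to u}^{\rho_e}\Big)^{1/\hat\rho_u}.$$
For each $e\ni u$, subtract $\rho_e\log(b_{e\to u}/\pi)$ from $z_e$ and add it to $z_u$. Afterwards, $b_u$ and all the $b_{e\to u}$ equal $\pi$.

*Message-frozen BBPL* starts with $\tau_0=b(z_0)$. Iteration $t$ performs one star update at each vertex of $U_t$, and then sets $\tau_{t+1,r}=b_r(z)$ for $r\in F_t$ only. It takes the same parameter step as before and subtracts $\alpha_tM^\top g_t$ from $z$.

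**Theorem 3.** *Let $\rho_r\ge m$ for all $r$, and let $s_k=s$ with $0<s\le m/(4\|M\|^2)$. There is a constant $\gamma>0$, independent of $\theta_0$, and a Lyapunov function $Q_k\ge L(\theta^k)-L^*$ for message-frozen BBPL such that*
$$Q_{k+1}\le Q_k-\gamma\min\{1,Q_k\}.$$
*The parameters converge linearly to a minimizer. If $M=I$ and $\bar w\ge p>0$, then $\gamma$ depends only on $m,\bar\rho,p,\nu,s$, on every graph.*

The proof is in Appendix C. The step bound is tight up to a factor of 16. For one binary vertex with $M=I$, $\rho_u=m$ and uniform data, the method is gradient descent, and its minimizer is repelling when $s>4m$.

## 5 Conclusion

We proved that BBPL converges linearly without a contraction assumption, with linear dependence on the condition number. For grids and for well-conditioned templated models, the rate per sweep does not depend on the size of the network. Freezing messages gives convergence from every start with one update per selected vertex.

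Our numerical constants are conservative. We also leave one case open: for untied models on graphs of exponential growth, or with negative counting numbers, we prove linear convergence but not a size-independent step for the unmodified algorithm.

## A Proof of Theorem 1

We begin with two lemmas on block updates. For $U\subseteq V$, let $F(U)$ consist of $U$ and its incident edges. Let $\mathcal T_U$ be the space of vectors in $\mathcal T$ supported on $F(U)$.

**Lemma 1.** *Let $\tau\in\mathbb L_R$ and $\operatorname{osc}(\phi)\le R$. The equations (1) on $F(U)$, with the other beliefs fixed, have a solution. Every solution gives the same belief vector $\tau'$. It satisfies $\tau'\in\mathbb L_R$ and*
$$\nabla h(\tau')-\phi\perp\mathcal T_U.\tag{3}$$

*Proof.* For any input, the right side of the message equation has oscillation at most $R$. Normalize messages to have mean zero. The update is then a continuous self-map of the compact convex set of messages with oscillation at most $R$, so Brouwer's theorem gives a solution.

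At any solution, summing $\tau'_{uv}$ over either variable gives the belief of the other. Hence $\tau'\in\mathbb L$. For $u\in U$, the oscillation of $\log\tau'_u$ is at most $(1+\deg u)R/\hat\rho_u\le aR$. For an updated edge, $\tau'_{uv}\ge\tau'_u\tau'_ve^{-3R/\rho_{uv}}$. Thus $\tau'\in\mathbb L_R$.

Put $\psi_{vu}=\rho_{uv}\log\tau'_u-\lambda_{vu}$. Up to constants, $\nabla h(\tau')-\phi$ equals $\psi_{vu}+\psi_{uv}$ on an updated edge and $-\sum_v\psi_{vu}$ on $u\in U$. These terms cancel when paired with a vector of $\mathcal T_U$, which proves (3). Therefore $\tau'$ is the unique maximizer of $\langle\phi,\cdot\rangle-h$ on $\mathbb L\cap(\tau+\mathcal T_U)$. ∎

Taking $U=V$ shows that $\tau^*(\theta)\in\mathbb L_R$ when $\operatorname{osc}(M^\top\theta)\le R$. Let $H$ be the Hessian of $h$ at $\tau^*(\theta)$, restricted to $\mathcal T$. Implicit differentiation of (3) gives
$$\nabla^2L(\theta)=M\Pi H^{-1}\Pi M^\top,\qquad mI\preceq H\preceq\ell(R)I.\tag{4}$$
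So $L$ is strictly convex on $\Theta$. Its minimizer there is unique, and hence its sublevel sets in $\Theta$ are compact. Equation (4) also justifies the stated values of $\eta$ and $\beta$.

We carry weights through the next two lemmas for use in Appendix B. Theorem 1 needs only $\omega\equiv1$ and $\epsilon=0$. Positive weights $\omega_r$ are *$\epsilon$-slow* if $|\omega_u-\omega_e|\le\epsilon\omega_e$ whenever $u\in e$. Write $\langle x,y\rangle_\omega=\sum_r\omega_r\langle x_r,y_r\rangle$.

Let $\mathcal N_u$ consist of the vectors that equal a zero-sum table $\xi$ on $u$, equal $\xi\otimes\mathbf1/q_v$ on each edge $uv$, and vanish elsewhere. Let $\mathcal N_e$ consist of the vectors supported on $e$ with zero row and column sums. Let $\Pi_r$ be the orthogonal projection onto $\mathcal N_r$, and put $\Omega=\sum_r\omega_r\Pi_r$.

**Lemma 2.** *We have $\mathcal T_U=\bigoplus_{r\in F(U)}\mathcal N_r$, and this sum is orthogonal for every choice of weights. In particular, $\Omega$ preserves $\mathcal T_U$. For $\epsilon$-slow weights, $x\in\mathcal T$ and any $z$,*
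$$|\langle z,\Omega x\rangle-\langle z,x\rangle_\omega|\le\epsilon\sum_r\omega_r\|z_r\|\|x_r\|.\tag{5}$$

*Proof.* For $x\in\mathcal T$, write
$$x_{uv}=x_u\otimes\mathbf1/q_v+\mathbf1/q_u\otimes x_v+x_{uv}^\circ.$$
The last term has zero row and column sums, and the three terms are mutually orthogonal. This gives the decomposition, with orthogonality holding in each region separately.

Next, $(\Omega x)_u=\omega_ux_u$, while $(\Omega x)_e-\omega_ex_e=\sum_{u\in e}(\omega_u-\omega_e)(\Pi_ux)_e$. The latter has norm at most $\epsilon\omega_e\|x_e\|$, which proves (5). ∎

### Step 1: Bounding the Inference Error over a Sweep

Suppose that either $\omega\equiv1$ or $\rho_r\ge m$ for all $r$. For positive $\tau,\pi\in\mathbb L$, define
$$\mathcal D(\tau,\pi)=\sum_r\omega_r\rho_r\mathrm{KL}(\tau_r\|\pi_r)\ \ge\ \tfrac m2\|\tau-\pi\|_\omega^2.$$
The inequality is strong convexity in the first case and follows from Pinsker's inequality in the second. We use the identity
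$$\mathcal D(\tau,\pi)=\mathcal D(\tau,\pi')+\mathcal D(\pi',\pi)+\langle\nabla h(\pi')-\nabla h(\pi),\tau-\pi'\rangle_\omega.\tag{6}$$

Number the iterations of one sweep $0,\dots,T-1$, and put
$$\mathcal E_t=\sqrt{\tfrac2m\mathcal D(\tau_t,\tau^*(\theta_t))},\qquad Y=\sum_{t<T}\alpha_t\|\Pi M^\top g_t\|_\omega,\qquad \Lambda=\frac{2\nu Y}m.$$

**Lemma 3.** *Suppose that $\tau_0\in\mathbb L_R$ and $\operatorname{osc}(M^\top\theta_t)\le R$ for $0\le t\le T$. Define $\ell$ and $c$ from $R$ as in Theorem 1. If the weights are $\epsilon$-slow with $\epsilon\le c$, then*
$$\mathcal E_T\le(1-c)\mathcal E_0+5\Lambda,\tag{7}$$
$$\max_{t\le T}\|\tau_t-\tau^*(\theta_0)\|_\omega\le2\mathcal E_0+2\Lambda.\tag{8}$$

*Proof.* All the beliefs involved lie in $\mathbb L_R$ by Lemma 1. Let $\chi=2\nu\ell/m\ge2$, so that $c=1/(32\chi^2)$. Put
$$\pi=\tau^*(\theta_0),\qquad z_t=\nabla h(\tau_t)-\nabla h(\pi),\qquad y_t=\Pi M^\top(\theta_t-\theta_0).$$
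Let $d_t=\tau_{t+1}-\tau_t$ and $S^2=\sum_t\|d_t\|_\omega^2$. Write $\|\cdot\|_{(t)}$ for the weighted norm restricted to $F_t$.

Each region lies in at most $2\nu$ of the sets $F_t$, so its belief changes at most $2\nu$ times. Applying the triangle and Cauchy–Schwarz inequalities region by region gives
$$\sum_t\|z_{t+1}-z_0\|_{(t)}^2\le(2\nu\ell S)^2,\qquad \sum_t\|z_0\|_{(t)}^2\le2\nu\ell^2\mathcal E_0^2,\qquad \sum_t\|y_t\|_{(t)}^2\le2\nu Y^2.\tag{9}$$

By (3), $z_{t+1}-y_t\perp\mathcal T_{U_t}$. Since $\Omega$ preserves this space, (5) gives
$$|\langle z_{t+1},x\rangle_\omega|\le mn_t\|x\|_\omega\quad\text{for }x\in\mathcal T_{U_t},\tag{10}$$
where $mn_t=(1+\epsilon)\|y_t\|_{(t)}+\epsilon\|z_{t+1}\|_{(t)}$. By (9), $n=(\sum_tn_t^2)^{1/2}$ satisfies
$$n\le\Lambda+\frac{S+\mathcal E_0}{32\chi},\qquad\text{so}\qquad 3n^2\le9\Lambda^2+c(S^2+\mathcal E_0^2).\tag{11}$$

*A large error forces movement.* Let $x=\tau_0-\pi$. Assign each component $\Pi_rx$ to the first $t$ with $r\in F_t$. This gives an orthogonal decomposition $x=\sum_tx^t$ with $x^t\in\mathcal T_{U_t}$. Writing $z_0=(z_0-z_{t+1})+z_{t+1}$ in the $t$-th term, (9) and (10) give
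$$\langle z_0,x\rangle_\omega\le m(\chi S+n)\|x\|_\omega.$$
On the other hand,
$$\langle z_0,x\rangle_\omega=\mathcal D(\tau_0,\pi)+\mathcal D(\pi,\tau_0)\ge\tfrac m2(\mathcal E_0^2+\|x\|_\omega^2)\ge m\mathcal E_0\|x\|_\omega.$$
Thus $\mathcal E_0\le\chi S+n$, and therefore
$$S^2/4\ge4c\,\mathcal E_0^2-n^2.\tag{12}$$

*Movement decreases the error.* Let $A_t^2=2\mathcal D(\tau_t,\pi)/m$, so $A_0=\mathcal E_0$. By (6) and (10),
$$A_{t+1}^2\le A_t^2-\|d_t\|_\omega^2+2n_t\|d_t\|_\omega\le A_t^2-\tfrac12\|d_t\|_\omega^2+2n_t^2.\tag{13}$$
Summing, and then using (12) and (11), we obtain
$$A_T^2\le(1-4c)\mathcal E_0^2-S^2/4+3n^2\le(1-3c)\mathcal E_0^2-S^2/5+9\Lambda^2.$$
Hence $A_T\le(1-c)\mathcal E_0+3\Lambda$ and $S\le3\mathcal E_0+7\Lambda$. Now (11) gives $n\le\mathcal E_0/16+9\Lambda/8$. The partial sums of (13) give $A_t\le\mathcal E_0+\sqrt2\,n$, which proves (8).

*The target moves little.* Let $\pi'=\tau^*(\theta_T)$ and $z=\nabla h(\pi')-\nabla h(\pi)$. Since $z-y_T\perp\mathcal T$, (5) gives $|\langle z,x\rangle_\omega|\le N\|x\|_\omega$ on $\mathcal T$, where $N=(1+\epsilon)Y+\epsilon\|z\|_\omega$.

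Taking $x=\pi'-\pi$ shows that $\|\pi'-\pi\|_\omega\le N/m$. So $\|z\|_\omega\le\ell N/m$, and hence $N\le2Y\le m\Lambda$. Identity (6) now yields $\mathcal E_T^2\le A_T^2+2\Lambda\mathcal E_T$. Thus $\mathcal E_T\le A_T+2\Lambda$, which proves (7). ∎

### Step 2: Bounding the Objective within a Sweep

Take $\omega\equiv1$. We argue by induction on $k$, assuming that $P_k\le P_0$ and $\tau^k\in\mathbb L_R$. Number the iterations of sweep $k$ from zero, and put
$$s=s_k,\qquad \zeta=\nu\eta s\le c/512,\qquad e_t=\sigma\mathcal E_t,$$
$$\Gamma=\|\nabla L(\theta^k)\|,\qquad \delta=\max_{t<T}\|g_t-\nabla L(\theta^k)\|.$$
By (3), the gap $\Delta_t=\Delta(\theta_t,\tau_t)$ equals $\mathcal D(\tau_t,\tau^*(\theta_t))=e_t^2/(2\eta)$. Also, $\sigma\Lambda\le2\zeta(\Gamma+\delta)$.

Inequality (8) does not involve $R$. We may therefore use it before knowing that the sweep stays in $\mathcal K$, by applying Lemma 3 with a sufficiently large radius. It gives $\delta\le2e_0+4\zeta(\Gamma+\delta)$, so
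$$\delta\le2.1e_0+0.01\Gamma.\tag{14}$$

For $j\le T$, let $s'=\sum_{t<j}\alpha_t\le1/\eta$. Then $\theta_j=\theta^k-s'(\nabla L(\theta^k)+v)$ for some $v$ with $\|v\|\le\delta$. Smoothness and (14) give
$$
\begin{aligned}
L(\theta_j)-L(\theta^k)&\le-\tfrac{s'}2\Gamma^2+\tfrac{s'}2\delta^2\\
&\le-0.49s'\Gamma^2+9\eta s\Delta_0\ \le\ -0.49s'\Gamma^2+\tfrac c4\Delta_0.
\end{aligned}\tag{15}
$$
Thus $L(\theta_j)-L^*\le P_k$. The whole sweep stays in $\mathcal K$, and Lemma 1 keeps its beliefs in $\mathbb L_R$. Strong convexity on $\mathcal K$ gives $\|\theta_j-\theta^*\|^2\le2P_k/\beta$.

### Step 3: Combining the Bounds

We can now apply (7) with the radius $R$ of the theorem. With (14), it gives
$$e_T\le(1-c)e_0+10\zeta(\Gamma+\delta)\le(1-c/2)e_0+11\zeta\Gamma.$$
By convexity of the square, $e_T^2\le(1-c/2)e_0^2+242\zeta^2\Gamma^2/c$. Dividing by $2\eta$ and using $s\le c/(512\nu^2\eta)$, we get
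$$\Delta_T\le(1-c/2)\Delta_0+0.24s\Gamma^2.$$
Adding (15) with $j=T$ yields
$$P_{k+1}\le P_k-\tfrac s4\Gamma^2-\tfrac c4\Delta_0.$$
Finally, $\Gamma^2\ge2\beta(L(\theta^k)-L^*)$ and $\beta s/2\le c/4$. So $P_{k+1}\le(1-\beta s/2)P_k$, which completes the induction. ∎

**Remark 1.** In our indexing, the assumption of Lu, Liu, and Huang reads $\|\tau_{t+1}-\tau^*(\theta_t)\|\le(1-c)\|\tau_t-\tau^*(\theta_t)\|$. Suppose it holds, and redefine $\mathcal E_t=\|\tau_t-\tau^*(\theta_t)\|$ and $\Delta_t=m\mathcal E_t^2/2$. Since the exact beliefs move by at most $Y/m$, (7) and (8) hold with $T=\nu=1$ and the assumed $c$. Steps 2 and 3 then allow $\alpha_t=c/(512\eta)$ and give the factor $1-c\beta/(1024\eta)$ per iteration.

## B Proof of Theorem 2

Since $M=I$, connected components evolve independently, and we may assume that $G$ is connected. Put $\epsilon_0=p/(2q^2)\le1/16$. For $y\in\mathcal T$, define the norm $|y|_\omega=\langle y,\Omega y\rangle^{1/2}$. By (5),
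$$(1-\epsilon)\|y\|_\omega^2\le|y|_\omega^2\le(1+\epsilon)\|y\|_\omega^2.$$

### Step 1: Contraction of Exact Gradient Steps

The essential point of the next lemma is that $\epsilon_0$ does not depend on $R$.

**Lemma 4.** *Let the weights be $\epsilon_0$-slow. Let $\theta\in\Theta$, with $\operatorname{osc}(\theta)\le R$ and $\operatorname{osc}(\theta^*)\le R$. Put $y=\theta-\theta^*$, $x=\tau^*(\theta)-\bar w$ and $\ell=\ell(R)$. For $0\le s\le m/4$,*
$$|x|_\omega\le\frac4m|y|_\omega,\qquad |y-sx|_\omega\le\Big(1-\frac s{8\ell}\Big)|y|_\omega.$$

*Proof.* We have $\tau^*(\theta^*)=\bar w$. Let $z=\nabla h(\tau^*(\theta))-\nabla h(\bar w)$, so $z-y\perp\mathcal T$. Corresponding entries of $z$ and $x$ have the same sign.

Fix a region $r$, and let $\xi=\|z_r\|_\infty/\rho_r$. This is the largest absolute log-ratio between $\tau^*_r(\theta)$ and $\bar w_r$. Every entry of $x_r$ has absolute value at most $1-e^{-\xi}$. At an entry attaining $\xi$, the absolute value is at least $p(1-e^{-\xi})$. Hence
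$$\langle z_r,x_r\rangle\ge p\|z_r\|_\infty\|x_r\|_\infty\ge2\epsilon_0\|z_r\|\|x_r\|.$$
By (5), the quantity $J=\langle y,\Omega x\rangle=\langle z,\Omega x\rangle$ is therefore at least $\frac12\langle z,x\rangle_\omega$.

Entrywise, $z_ix_i\ge mx_i^2$ and $z_ix_i\ge z_i^2/\ell$. Also, $|y|_\omega^2=\langle z,\Omega y\rangle\le(1+\epsilon_0)\|z\|_\omega\|y\|_\omega$, which implies $|y|_\omega^2\le2\|z\|_\omega^2$. It follows that
$$J\ge\frac m4|x|_\omega^2,\qquad J\ge\frac1{4\ell}|y|_\omega^2.$$
The first claim follows from $J\le|x|_\omega|y|_\omega$. The second follows from
$$|y-sx|_\omega^2=|y|_\omega^2-2sJ+s^2|x|_\omega^2\le|y|_\omega^2-sJ.\qquad∎$$

### Step 2: Convergence While the Parameters Are Bounded

Pseudo-moment matching (Wainwright, Jaakkola, and Willsky 2003), or (3) directly, gives
$$\theta^*-\theta_0=\Pi(\nabla h(\bar w)-\theta_0).$$
Degrees are at most $2W(1)$. So each term of $\Pi=\sum_r\Pi_r$ acts on boundedly many coordinates, and each coordinate occurs in at most three terms. Hence $\|\theta_0-\theta^*\|_\infty\le C_0$, where $C_0$ depends only on the quantities listed in the theorem. Set
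$$A=2qC_0\sqrt{W(\epsilon_0)}+1.$$
Fix $R\ge2(R_0+C_0+A+1)$ large enough that $\mathbb L_R$ contains all $\tau\in\mathbb L$ with $\tau\ge p$. This fixes $\ell$ and $c$. Since $1/\bar\rho\le a\le1/m$, these too are controlled by the listed quantities. Below, $C$, $C_1$ and the meaning of "small $s$" depend only on those quantities.

We prove by induction that
$$\|\theta^k-\theta^*\|_\infty\le A.\tag{16}$$
This holds for $k=0$. Assume it for all $k\le K$. The entries of $g_t$ lie in $[-1,1]$, so for $s\le1$ every iterate of sweeps $0,\dots,K$, including the last, has oscillation at most $R$. Lemmas 3 and 4 apply to these sweeps.

Fix a region $o$. Let $\epsilon_1=\min\{\epsilon_0,c\}$, and use the $\epsilon_1$-slow weights $\omega_r=(1+\epsilon_1)^{-\operatorname{dist}(o,r)}$. Put $X_k=|\theta^k-\theta^*|_\omega$. Let $\mathcal E^k$ be the inference error of Lemma 3 at the start of sweep $k$, and let $\delta_k$ be the maximum of $\|\tau_t-\tau^*(\theta^k)\|_\omega$ over that sweep. We can write
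$$\theta^{k+1}=\theta^k-s(\tau^*(\theta^k)-\bar w)-sv_k,\qquad v_k\in\mathcal T,\quad \|v_k\|_\omega\le\delta_k.\tag{17}$$

By Lemma 4, $\Lambda\le Cs(X_k+\delta_k)$. For small $s$, (8) then gives $\delta_k\le C(\mathcal E^k+sX_k)$. Substituting into (7), and applying Lemma 4 to (17), we obtain
$$\mathcal E^{k+1}\le(1-c/2)\mathcal E^k+C_1sX_k,\qquad X_{k+1}\le\Big(1-\frac s{10\ell}\Big)X_k+C_1s\,\mathcal E^k.$$
Let $Z_k=X_k+(4C_1s/c)\mathcal E^k$ and $\gamma=1/(16\ell)$. For small $s$,
$$Z_{k+1}\le\Big(1-\frac s{10\ell}+\frac{4C_1^2s^2}c\Big)X_k+\Big(1-\frac c4\Big)\frac{4C_1s}c\,\mathcal E^k\le(1-\gamma s)Z_k.$$
Since $\sum_r\omega_r\le W(\epsilon_1)$, both $X_0$ and $\mathcal E^0$ are at most $C$. Unrolling the recursions for $Z_k$ and then $\mathcal E^k$, with $\gamma s\le c/4$, gives for $k\le K$
$$X_k\le C(1-\gamma s)^k,\qquad \delta_k\le C(1-c/2)^k+Cs(1-\gamma s)^k.\tag{18}$$
The center $o$ has weight one and is arbitrary, so the second bound also holds for $\|v_k\|_\infty$. In particular, $\sum_{k\le K}\|v_k\|_\infty\le C$, uniformly in $K$ and $s$.

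### Step 3: The Parameters Stay Bounded

Now use the steeper weights $\omega'_r=(1+\epsilon_0)^{-\operatorname{dist}(o,r)}$. By Lemma 4 and (17),
$$|\theta^{K+1}-\theta^*|_{\omega'}\le|\theta_0-\theta^*|_{\omega'}+s\sum_{k\le K}|v_k|_{\omega'}\le qC_0\sqrt{(1+\epsilon_0)W(\epsilon_0)}+Cs.$$
Since $o$ is arbitrary, for small $s$ we get
$$\|\theta^{K+1}-\theta^*\|_\infty\le2qC_0\sqrt{W(\epsilon_0)}+Cs\le A.$$
This proves (16), and hence (18), for all $k$.

During sweep $k$, Lemma 4 gives $\|\tau_t-\bar w\|_\omega\le C(X_k+\delta_k)$. The same bound follows for $\|\theta_t-\theta^*\|_\omega$, because the steps sum to at most one. Using (18) and maximizing over $o$ proves the theorem. ∎

## C Proof of Theorem 3

Define
$$f(z)=\sum_r\rho_r\log\sum_xe^{z_r(x)/\rho_r}-\langle\bar w,z\rangle.$$
This function is convex and invariant under adding a constant to any table. Its gradient $b(z)-\bar w$ is $1/m$-Lipschitz in each region.

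Let $\mathcal M_u$ be the span of the vectors that equal some table $\xi$ on $u$, equal $-\xi\otimes\mathbf1$ on one incident edge, and vanish elsewhere. These spaces, together with the regionwise constants, span $\mathcal T^\perp$. A star update moves $z$ along $\mathcal M_u$ and makes $\nabla f(z)\perp\mathcal M_u$.

The algorithm keeps $z\in M^\top\theta+\mathcal T^\perp$. On this affine space, $f$ is stationary at $\nabla h(\tau^*(\theta))$, where its value is $L(\theta)$. Thus $f(z)\ge L(\theta)$, and $f$ attains the minimum $L^*$ on $\mathcal Z=\operatorname{range}(M^\top)+\mathcal T^\perp$.

### Step 1: Descent with Stale Beliefs

We treat staleness as in the analysis of incremental aggregated gradients (Gürbüzbalaban, Ozdaglar, and Parrilo 2017). Put $\bar\eta=\|M\|^2/m$, so $s\bar\eta\le1/4$. Let $\Gamma_k$ be the sum of $\alpha_t\|g_t\|^2$ over sweep $k$, with $\Gamma_{-1}=0$. Let $J_k$ be the total decrease of $f$ due to the star updates of sweep $k$, and let $z^k$ be the state at its start.

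Let $z'_t$ be the state just before the parameter step of iteration $t$, and put $v_t=\tau_{t+1}-b(z'_t)$. Each belief was last set in the current or previous sweep. Since then, its table has changed only through parameter steps. For $t$ in sweep $k$, summing over $j$ in sweeps $k-1$ and $k$ gives
$$\|Mv_t\|^2\le\bar\eta^2\Big(\sum_j\alpha_j\|g_j\|\Big)^2\le2s\bar\eta^2(\Gamma_{k-1}+\Gamma_k).\tag{19}$$
Since $M\nabla f(z'_t)=g_t-Mv_t$, smoothness gives
$$f(z_{t+1})\le f(z'_t)-\tfrac38\alpha_t\|g_t\|^2+\tfrac12\alpha_t\|Mv_t\|^2.$$
Summing over the sweep, we get
$$f(z^{k+1})\le f(z^k)-J_k-\tfrac5{16}\Gamma_k+\tfrac1{16}\Gamma_{k-1}.$$
Define $Q_k=f(z^k)-L^*+\frac3{16}\Gamma_{k-1}$. Then
$$Q_{k+1}\le Q_k-I_k,\qquad I_k=J_k+(\Gamma_k+\Gamma_{k-1})/8.\tag{20}$$

### Step 2: Bounding the Gradient by the Decrease

From here on, constants do not depend on the starting point. A star update from $z$ to $z'$ minimizes $f$ along a subspace. By convexity and smoothness, it decreases $f$ by at least $\frac m2\|b(z)-b(z')\|^2$. Each region is affected by at most $2\nu$ star updates per sweep. The parameter steps have total length at most $\sqrt{s\Gamma_k}$. Consequently,
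$$\sum_r\max_z\|b_r(z)-b_r(z^k)\|^2\le CI_k,\tag{21}$$
where the maximum is over all intermediate states of sweep $k$.

Some iteration of the sweep has $\|g_t\|^2\le\Gamma_k/s$. Combining this with (19) and (21) gives
$$\|M\nabla f(z^k)\|^2\le CI_k.\tag{22}$$
For each $u$, the projection of $\nabla f$ onto $\mathcal M_u$ vanishes at some state of the sweep. By (21), its squared norm at $z^k$ is at most $CI_k$. Also, $\nabla f$ is orthogonal to the regionwise constants. By equivalence of norms on $\mathcal Z$, the gradient of $f$ restricted to $\mathcal Z$ satisfies $\|\nabla_{\mathcal Z}f(z^k)\|^2\le CI_k$.

### Step 3: Deriving the Rate

On $\mathcal Z$ modulo regionwise constants, $f$ has a positive definite Hessian and attains its minimum. So the sublevel set $\{f\le L^*+1\}$ is compact, and $f$ is strongly convex on it. Outside this set, convexity bounds the gradient norm below by the reciprocal of the set's diameter. Hence, for some $\gamma'>0$,
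$$\|\nabla_{\mathcal Z}f\|^2\ge\gamma'\min\{1,f-L^*\}.\tag{23}$$
Together with Step 2 and $\Gamma_{k-1}\le8I_k$, this gives $I_k\ge\gamma\min\{1,Q_k\}$. By (20), $Q_k$ falls below one after finitely many sweeps and then decays geometrically. The parameters move by at most $\sqrt{s\Gamma_k}\le\sqrt{8sQ_k}$ in sweep $k$, so they converge linearly to a minimizer.

Finally, let $M=I$ and $\bar w\ge p$. Then (22) already bounds the full gradient, and its constant depends only on $m,\nu,s$. Moreover, $f-L^*=\sum_r\rho_r\mathrm{KL}(\bar w_r\|b_r)$. If $\|b-\bar w\|\le p/2$, bounding the KL divergence by the $\chi^2$ divergence gives $f-L^*\le(2\bar\rho/p)\|b-\bar w\|^2$. Thus (23) holds with $\gamma'=\min\{p^2/4,\ p/(2\bar\rho)\}$, and $\gamma$ does not depend on the graph. ∎
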